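# A Short Proof of Subspace Separation for the Radon Cumulative Distribution Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the separation theorem of Shifat-E-Rabbi et al. that underlies nearest subspace classification in Radon cumulative distribution transform (R-CDT) space. The theorem says that the subspace spanned by one transformed class does not meet any other class. Our proof rests on the observation that every element of this subspace has the form $(g-\mathrm{id})\circ v$, for a single deformation $g$ and a single member $v$ of the transformed class. The hypothesis of the theorem then applies directly to $g-\mathrm{id}$. The argument is self-contained and treats signals and images together.

## I. Introduction

Nearest subspace classification represents each class by a linear subspace and labels a test sample by the subspace closest to it. For the label to be unambiguous, a sample from one class must not lie in the subspace of another.

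Transport-based representations make such guarantees possible when each class consists of deformations of a template. Two examples are the cumulative distribution transform (CDT) for signals [2] and the R-CDT for images [3]. The known guarantees are of two kinds: 1) convexity and linear separability of the transformed classes, and 2) separation of a class from the entire span of another.

Results on *convexity and linear separability* began with [2], [3] and were developed further in [4], [5]. They do not suffice for a subspace classifier, because disjoint convex sets can have the same span.

The result on *separation from the span* is due to Shifat-E-Rabbi et al. [1, Lemma IV.3] and is the main theorem of that paper. Later classifiers [6]–[8] cite it, and a model with several templates adopts the corresponding statement as an assumption [9]. The only earlier proof we know is [1, Appendix E]. It first establishes an auxiliary claim about mixtures of two classes, and then derives a contradiction in three cases, according to the signs of the coefficients in a linear combination.

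### Our contributions

- We prove the theorem under its original hypotheses, with no auxiliary claim about mixtures and no sign cases. The argument involves only one class.
- The proof covers images as well as signals. The image case is asserted in [1], where the proof is written for signals.
- The main hypothesis has a second, weaker reading, which one of the examples in [1] requires. The same identity handles that reading.

Section II recalls the transforms, and Section III states the problem. Section IV contains the proof, which Section V compares with the original. Section VI concludes. The Appendix verifies the two standard properties of the CDT that we use.

## II. Preliminaries

### A. Notation

A signal is a probability density $s$ on $\mathbb R$, and $F_s$ is its cumulative distribution function. Densities that agree almost everywhere are identified. "Increasing" means strictly increasing. The group of increasing diffeomorphisms of $\mathbb R$ is denoted by $\mathcal T$, and its identity by $\mathrm{id}$. The deformation of $s$ by $g\in\mathcal T$ is $s_g=g'\,(s\circ g)$.

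### B. The Cumulative Distribution Transform (CDT)

Fix a reference signal $r$ that is positive on an open interval $\Omega_r$ and zero elsewhere. The CDT of $s$ is the solution of $F_s\circ\widehat s=F_r$ given by
$$
\widehat s(x)=\min\{y: F_s(y)\ge F_r(x)\},\qquad x\in\Omega_r. \tag{1}
$$

**Property II-B.1** (*Composition*): $\widehat{s_g}=g^{-1}\circ\widehat s$ for every $g\in\mathcal T$.

**Property II-B.2** (*Invertibility*): The function $\widehat s$ is increasing and determines $s$. If $s$ vanishes on no interval, then $\widehat s$ maps $\Omega_r$ onto $\mathbb R$.

Both properties are well known [2], [4]. Proofs are included in the Appendix.

### C. The Radon Cumulative Distribution Transform (R-CDT)

An image is a probability density $s$ on $\mathbb R^2$. We identify it with its Radon transform, the family of its one-dimensional projections $\widetilde s(\cdot,\theta)$, $\theta\in[0,\pi]$. The R-CDT $\widehat s(\cdot,\theta)$ is the CDT of $\widetilde s(\cdot,\theta)$ with respect to the projection $\widetilde r(\cdot,\theta)$ of a reference image. Each reference projection is as in Section II-B.

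For images, $\mathcal T$ denotes the group of families $g=(g^\theta)_\theta$ of increasing diffeomorphisms, and $s_g$ is obtained by deforming the projection at angle $\theta$ by $g^\theta$. Sums, compositions, inverses, and the words "increasing" and "onto" are understood angle by angle (compare [8]). With this convention the two properties above hold for images, and one notation serves both settings.

## III. Generative Model and Problem Statement

**Definition III.1** (Generative model [1]). Given a template $\varphi^{(k)}$ and a set of confounds $\mathcal G\subseteq\mathcal T$, the $k$-th class, its transform, and its subspace are
$$
\mathbb S^{(k)}=\{\varphi^{(k)}_g: g\in\mathcal G\},\qquad
\widehat{\mathbb S}^{(k)}=\{\widehat s: s\in\mathbb S^{(k)}\},\qquad
\widehat{\mathbb V}^{(k)}=\operatorname{span}\widehat{\mathbb S}^{(k)}.
$$
The span consists of finite real linear combinations.

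Fix a class $p$. The hypotheses of [1, Lemma IV.3] are listed below, the last two in contrapositive form. We need the second for class $p$ only.

- **(A1)** $\mathcal G$ is convex, is a group under composition, and contains the scalings $a\,\mathrm{id}$, $a>0$.
- **(A2)** If $f\in\mathcal T$ and $\varphi^{(p)}_f\in\mathbb S^{(p)}$, then $f\in\mathcal G$.
- **(A3)** If $h$ is an increasing function on $\mathbb R$ and $\alpha\,\mathrm{id}+(1-\alpha)h\in\mathcal G$ for some $0<\alpha<1$, then $h\in\mathcal G$.

The problem is to show that every transformed class disjoint from $\widehat{\mathbb S}^{(p)}$ is also disjoint from $\widehat{\mathbb V}^{(p)}$.

## IV. Proposed Solution

Since $\mathcal G$ is a group, Property II-B.1 shows that the transformed class is an orbit:
$$
\widehat{\mathbb S}^{(p)}=\{g\circ\widehat\varphi^{(p)}: g\in\mathcal G\}. \tag{2}
$$

**Theorem IV.1.** *Assume (A1)–(A3). If $s$ is any signal or image with $\widehat s\in\widehat{\mathbb V}^{(p)}$, then $\widehat s\in\widehat{\mathbb S}^{(p)}$. In particular,*
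$$
\widehat{\mathbb S}^{(k)}\cap\widehat{\mathbb S}^{(p)}=\varnothing
\quad\Longrightarrow\quad
\widehat{\mathbb S}^{(k)}\cap\widehat{\mathbb V}^{(p)}=\varnothing. \tag{3}
$$

*Proof.* By (A1) and (2), $\widehat{\mathbb S}^{(p)}$ is closed under averages and positive multiples, hence under sums. The differences of its elements therefore form a linear space, which contains each element $u=2u-u$. So $\widehat s=u-v$ for some $u,v\in\widehat{\mathbb S}^{(p)}$. By (2), $u=g\circ v$ for some $g\in\mathcal G$. Setting $h=g-\mathrm{id}$, we have
$$
\widehat s=h\circ v,\qquad \tfrac12\,\mathrm{id}+\tfrac12\,h=\tfrac12\,g\in\mathcal G. \tag{4}
$$
Provided that $v$ is onto $\mathbb R$, the function $h=\widehat s\circ v^{-1}$ is increasing. Then (A3) gives $h\in\mathcal G$, and so $\widehat s=h\circ v\in\widehat{\mathbb S}^{(p)}$.

By Property II-B.2 and (2), $v$ is onto unless the template (for images, one of its projections) vanishes on an interval $J$. The hypotheses exclude this. Indeed, given such a $J$, take a smooth increasing $q$ that equals the identity outside $J$ (and at all other angles) and has $q'=0$ at one point. Then $\frac12(\mathrm{id}+q)$ belongs to $\mathcal T$ and leaves the template unchanged, so it belongs to $\mathcal G$ by (A2). Now (A3) gives $q\in\mathcal G$, which is impossible because $q$ has no differentiable inverse. ∎

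For a template that is positive everywhere, the first paragraph is the whole proof, and (A2) is not used.

Theorem IV.1 establishes [1, Lemma IV.3] as stated. One may also read (A3) as a condition on diffeomorphisms only:

- **(A3′)** Condition (A3) holds for every $h\in\mathcal T$.

This weaker reading is the one that admits templates supported on a finite interval. It is also needed for the example in [1] of diffeomorphisms with a common fixed point. The group fixing $0$ satisfies (A3′), whereas $h(x)=x^3$ violates (A3).

Under this reading, the proof in [1] requires an element of $\mathcal T$ carrying one class to the other. Section V shows that this requirement cannot be dropped. With it, identity (4) again gives the result.

**Theorem IV.2.** *Assume (A1), (A2) and (A3′). Then the first conclusion of Theorem IV.1 holds for every $s=\varphi^{(p)}_f$ with $f\in\mathcal T$. In particular, (3) holds whenever $\varphi^{(k)}$ has this form.*

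*Proof.* Write $\widehat s=u-v$ as before, with $v=b\circ\widehat\varphi^{(p)}$ and $b\in\mathcal G$. Then $\widehat s=h\circ v$ for $h=f^{-1}\circ b^{-1}\in\mathcal T$. The map $g=\mathrm{id}+h\in\mathcal T$ satisfies $g\circ b\circ\widehat\varphi^{(p)}=u\in\widehat{\mathbb S}^{(p)}$. By Properties II-B.1 and II-B.2, (A2) applies to $(g\circ b)^{-1}$, so $g\in\mathcal G$. Thus (4) holds, and (A3′) gives $h\in\mathcal G$. ∎

**Remark IV.3.** The condition on $\varphi^{(k)}$ is automatic when both templates are continuous and positive on $\mathbb R$: take $f=F_{\varphi^{(p)}}^{-1}\circ F_{\varphi^{(k)}}$. It is also automatic when each template is continuous and positive on a compact interval and zero elsewhere. In that case the same map extends affinely to a $C^1$ diffeomorphism of $\mathbb R$. For images, these statements apply to the projections.

## V. Discussion

### Comparison with the original proof

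Two ingredients of our argument come from earlier work. The description of the span of a convex cone as its set of differences is classical [10, Theorem 2.7]. Separating positive from negative coefficients and averaging with weight $\frac12$ also occurs in the last case of [1, Appendix E].

The simplification comes from using the negative part $v$ as the base point of the orbit. The original proof postulates a map $h$ between members of two classes. It then follows a composite of $h$ through the group and through (A2) to show that strict mixtures of the classes lie in neither. Finally, it treats positive, negative and mixed coefficients separately. With base point $v$, the map is given explicitly by $h=g-\mathrm{id}$, and the premise of (A3) becomes the identity in (4). This removes both the mixture claim and the sign cases.

The mixture claim is now a corollary. If $\alpha\widehat s^{(k)}+(1-\alpha)\widehat s^{(p)}\in\widehat{\mathbb S}^{(p)}$ with $0<\alpha<1$, then solving for $\widehat s^{(k)}$ places it in $\widehat{\mathbb V}^{(p)}$. For disjoint classes this contradicts (3). When (A2) holds for both classes, the same argument applies with $k$ and $p$ exchanged.

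### Necessity of (A3′)

Let $\mathcal G$ be a group and let $\varphi^{(p)}$ be positive everywhere. Suppose that $h\in\mathcal T\setminus\mathcal G$ and $\alpha\,\mathrm{id}+(1-\alpha)h\in\mathcal G$ for some $0<\alpha<1$. Then $h\circ\widehat\varphi^{(p)}$ lies in $\widehat{\mathbb V}^{(p)}$. It does not lie in $\widehat{\mathbb S}^{(p)}$, because $\widehat\varphi^{(p)}$ is onto. Its orbit is therefore a transformed class for which (3) fails.

### Limitation of the weaker reading

The condition on $\varphi^{(k)}$ in Theorem IV.2 cannot be omitted. The group $\mathcal G=\mathcal T$ satisfies (A1), (A2) and (A3′), though not (A3). Let $\varphi^{(p)}$ be a Gaussian density with distribution function $\Phi$, and let $\varphi^{(k)}$ be uniform on $(0,1)$. The two classes are disjoint, since deformations preserve boundedness of the support. However, $\mathrm{id}+\Phi\in\mathcal T$, so
$$
\widehat\varphi^{(k)}=\Phi\circ\widehat\varphi^{(p)}
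=(\mathrm{id}+\Phi)\circ\widehat\varphi^{(p)}-\widehat\varphi^{(p)}\in\widehat{\mathbb V}^{(p)}.
$$

## VI. Conclusions

A transformed class is both a convex cone and a group orbit. The first fact writes each element of its span as $u-v$, and the second rewrites this as $(g-\mathrm{id})\circ v$. Applying (A3) to $g-\mathrm{id}$ shows that the span contains no transforms beyond those of the class itself. This gives the separation theorem of [1] for both signals and images.

## Appendix: Proofs of Properties II-B.1 and II-B.2

The function $F_r$ is an increasing bijection from $\Omega_r$ to $(0,1)$, and (1) is equivalent to
$$
\widehat s(x)\le y\iff F_r(x)\le F_s(y). \tag{A.1}
$$

*Composition.* A change of variables gives $F_{s_g}=F_s\circ g$. By (A.1), $\widehat{s_g}(x)\le y$ holds exactly when $\widehat s(x)\le g(y)$. Hence $\widehat{s_g}=g^{-1}\circ\widehat s$. ∎

*Invertibility.* The function $\widehat s$ is nondecreasing by (1). Continuity of $F_s$ gives $F_s\circ\widehat s=F_r$, so $\widehat s$ is injective and therefore increasing. By (A.1), $\widehat s$ determines $F_s$, and hence $s$. If $s$ vanishes on no interval, then $F_s:\mathbb R\to(0,1)$ is a bijection, so $\widehat s=F_s^{-1}\circ F_r$ is onto $\mathbb R$. ∎
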